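# Nested Sequential Monte Carlo Limits by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the central limit theorem for nested sequential Monte Carlo (NSMC). Adding a lower-order term to the statement lets one induction on characteristic functions prove the law of large numbers and the central limit theorem together. The proof uses no limit theorem for triangular arrays or martingales, no Lindeberg condition and no truncation. It covers arbitrary proposals and adjustment multipliers, allows unbounded and vanishing weights, and applies whenever the asymptotic variance is finite. We also prove directly that NSMC with backward simulation is properly weighted, so the result holds at every depth of nesting.

**Keywords:** sequential Monte Carlo, central limit theorem, proper weighting, backward simulation

## 1 Introduction

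Sequential Bayesian inference requires expectations under distributions that are known only up to normalisation. We write these as

$$
\bar\pi_k(f)=\frac{\pi_k(f)}{Z_k},\qquad \pi_k(f)=\int f(x_{1:k})\,\pi_k(x_{1:k})\,dx_{1:k},\qquad k=1,\dots,n,
$$

where $Z_k=\pi_k(1)\in(0,\infty)$. The NSMC method of Naesseth, Lindsten and Schön (2015), henceforth NLS, approximates them with $N$ particles and replaces exact draws from the proposal by the output of an inner Monte Carlo procedure. NLS establish two properties:

*(i)* For any fixed precision $M$ of the inner procedure, the estimates are asymptotically normal at rate $\sqrt N$. This is their main theorem.

*(ii)* The output of NSMC is properly weighted, so NSMC can itself serve as the inner procedure.

They deduce *(i)* from the central limit theorem of Chopin (2004), and *(ii)* from the theory of particle Markov chain Monte Carlo. We prove both from the definition of the algorithm. The only limit theorems we use are dominated convergence, the Slutsky and continuous mapping theorems, and Lévy's continuity theorem with its corollary, the Cramér–Wold device.

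Section 2 recalls the algorithm and explains the idea. Section 3 contains the whole asymptotic argument. Section 4 states the results for NSMC, whose remaining verifications are in the appendix. Earlier proofs are discussed in Section 5, where they can be compared with ours step by step, and Section 6 concludes.

## 2 Background and Proof Strategy

### 2.1 Nested Sequential Monte Carlo

All functions are measurable, $\pi_0=1$, and a ratio with zero denominator is read as zero.

Let $q_k(x_k\mid x_{1:k-1})$ be an unnormalised proposal density. Given $x_{1:k-1}$, the inner procedure draws an internal state $U_{k-1}\sim\psi_{k-1}(\cdot\mid x_{1:k-1})$ and reports a number $\tau_k(U_{k-1})\ge0$. On each request it then returns an independent draw from $\gamma_k(\cdot\mid U_{k-1})$. These objects depend on $M$, which is fixed. The assumption of NLS is proper weighting.

**(A1)** For all $x_{1:k-1}$ and all $\varphi\ge0$,

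$$
\iint\tau_k(u)\,\varphi(x_k)\,\gamma_k(dx_k\mid u)\,\psi_{k-1}(du\mid x_{1:k-1})=\int\varphi(x_k)\,q_k(x_k\mid x_{1:k-1})\,dx_k .
$$

Resampling uses adjustment multipliers $\nu_{k-1}=\nu_{k-1}(x_{1:k-1},\tau_k(u_{k-1}))\ge0$. Following NLS, we let a particle $\xi_k=(x_{1:k},u_{0:k})$ carry its internal states. Its weight is given by $w_0=1$ and

$$
w_k(\xi_k)=\frac{\pi_k(x_{1:k})\,\tau_k(u_{k-1})}{\pi_{k-1}(x_{1:k-1})\,q_k(x_k\mid x_{1:k-1})\,\nu_{k-1}} .
$$

The following conditions are tacit in NLS, who divide by these quantities and normalise by the last integral.

**(A2)** If $\pi_k>0$ then $\pi_{k-1}q_k>0$. If $\tau_k>0$ then $\nu_{k-1}>0$. Finally,

$$
\iint\nu_{k-1}\,\psi_{k-1}(du_{k-1}\mid x_{1:k-1})\,\pi_{k-1}(x_{1:k-1})\,dx_{1:k-1}<\infty .
$$

The *fully adapted* sampler has $q_k=\pi_k/\pi_{k-1}$ and $\nu_{k-1}=\tau_k$. For it, (A2) says only that $\pi_k$ vanishes where $\pi_{k-1}$ does, since the integral then equals $Z_k$ by (A1).

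**Algorithm 1 (Nested SMC).**

1. Draw $\xi_0^j=U_0^j\sim\psi_0$ independently for $j=1,\dots,N$.
2. For $k=1,\dots,n$, and independently for $j=1,\dots,N$:
   - (a) Choose a parent $\xi_{k-1}^\ell$ with probability proportional to $(\nu_{k-1}w_{k-1})(\xi_{k-1}^\ell)$.
   - (b) Form $\xi_k^j$ by appending to the parent first $X_k^j\sim\gamma_k(\cdot\mid U_{k-1}^\ell)$ and then $U_k^j\sim\psi_k(\cdot\mid X_{1:k}^j)$.
   - (c) Set $W_k^j=w_k(\xi_k^j)$.

The last state $U_n$ is a dummy variable. NLS list siblings consecutively, which only relabels the particles. Write

$$
\eta_k^N=\frac1N\sum_{j=1}^N\delta_{\xi_k^j},\qquad C_k=\prod_{s=0}^{k-1}\eta_s^N(\nu_sw_s),\qquad \widehat Z_k=C_k\,\eta_k^N(w_k).
$$

Their recursive estimate of $Z_k$ telescopes to $\widehat Z_k$. If all resampling weights vanish, the system dies and we set all later empirical measures to zero.

### 2.2 Strengthening the Induction Hypothesis

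Given the past, the particles are independent and identically distributed. The conditional characteristic function of $\eta_k^N(\sqrt N g)$ is therefore exactly of the form $(1+z_N/N)^N$. Here $z_N$ is a ratio of averages over the *previous* generation, and each function being averaged has the form

$$
\sqrt N\times(\text{a centred function})+(\text{a sequence converging in }L^1).
$$

We therefore prove the theorem for all test functions of this form. The induction hypothesis then gives the limit of $z_N$, remainder included, and nothing is left to estimate.

## 3 A Limit Theorem for Particle Systems

We first treat a general particle system. Let $E_{-1}$ be a single point, and let $\eta_{-1}=\eta_{-1}^N$ be the unit mass on it. For $k\ge0$, let $L_k$ be a finite nonnegative kernel from $E_{k-1}$ to a measurable space $E_k$. Assume that the measure $\Gamma_k=L_0L_1\cdots L_k$ has finite positive mass, and put

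$$
\eta_k=\frac{\Gamma_k}{\Gamma_k(1)},\qquad Q_k=\frac{L_k}{\eta_{k-1}(L_k1)},\qquad\text{so that}\qquad \eta_{k-1}Q_k=\eta_k. \tag{1}
$$

Given the history $\mathcal F_{k-1}$ of the system, let $\eta_k^N$ be the empirical measure of $N$ independent draws from

$$
\eta_{k-1}^NQ_k\,\big/\,\eta_{k-1}^N(Q_k1), \tag{2}
$$

with $\eta_k^N=0$ if the denominator vanishes.

By (1), $Q_k$ is a contraction from $L^1(\eta_k)$ to $L^1(\eta_{k-1})$ that preserves integrals. Moreover, if $\varphi\ge0$ and $\eta_k(\varphi)=0$, then $\eta_k^N(\varphi)=0$ almost surely. This follows by induction from (2), because $\eta_{k-1}(Q_k\varphi)=0$. Functions defined only $\eta_k$-almost everywhere can thus be evaluated at the particles.

For real $g\in L^1(\eta_k)$ with $\eta_k(g)=0$, define

$$
V_k(g)=\eta_k(g^2)+V_{k-1}(Q_kg),\qquad V_{-1}=0 .
$$

**Proposition 1.** *Suppose that $\eta_k(g)=0$ and $V_k(g)<\infty$, and let $h_N\to h$ in $L^1(\eta_k)$ be real, nonrandom functions. Then*

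$$
S_N:=\eta_k^N\big(\sqrt N\,g+h_N\big)\ \xrightarrow{D}\ \mathcal N\big(\eta_k(h),\,V_k(g)\big).
$$

*In particular, taking $g=0$, we have $\eta_k^N(h_N)\to\eta_k(h)$ in probability.*

**Proof.** For $k=-1$, we have $g=0$ and $h_N\to h$ is a sequence of numbers, so the claim is trivial. Assume it for $k-1$, and define $r_N$ by

$$
\exp\Big(\frac{ig}{\sqrt N}+\frac{ih_N}{N}\Big)=1+\frac{i\sqrt N\,g+r_N}{N}. \tag{3}
$$

Then $r_N\to r:=ih-g^2/2$ in $L^1(\eta_k)$. Indeed, replacing $h_N$ by $h$ changes $r_N$ by at most $|h_N-h|$. After this replacement, $r_N\to r$ pointwise and $|r_N|\le|h|+g^2/2$, since $|e^{i(a+b)}-1-ia|\le|b|+a^2/2$ for real $a,b$. Dominated convergence applies.

The variable $e^{iS_N}$ is the product of (3) over the $N$ particles. Hence, by (2),

$$
\mathbb E\big[e^{iS_N}\mid\mathcal F_{k-1}\big]=\Big(1+\frac{z_N}{N}\Big)^N,\qquad
z_N=\frac{i\,\eta_{k-1}^N(\sqrt N\,Q_kg)+\eta_{k-1}^N(Q_kr_N)}{\eta_{k-1}^N(Q_k1)} . \tag{4}
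$$

If the denominator vanishes, both sides of the first identity equal $1$.

The induction hypothesis applies to each of the three averages in $z_N$, with the second split into real and imaginary parts. It gives

$$
\eta_{k-1}^N(\sqrt N\,Q_kg)\xrightarrow{D}G,\qquad \eta_{k-1}^N(Q_kr_N)\xrightarrow{P}\eta_k(r),\qquad \eta_{k-1}^N(Q_k1)\xrightarrow{P}1,
$$

where $G\sim\mathcal N(0,V_{k-1}(Q_kg))$. By Slutsky's theorem, $z_N\xrightarrow{D}iG+\eta_k(r)$.

Since $(1+z/N)^N\to e^z$ uniformly on compact subsets of $\mathbb C$, the conditional expectations in (4) converge in distribution to $e^{iG+\eta_k(r)}$. They have modulus at most $1$, so their means converge as well:

$$
\mathbb E\,e^{iS_N}\ \longrightarrow\ \mathbb E\,e^{iG+\eta_k(r)}=\exp\big(i\,\eta_k(h)-\tfrac12V_k(g)\big).
$$

Apply this to $(tg,th_N)$ for each real $t$, and use Lévy's continuity theorem. ∎

## 4 Nested Sequential Monte Carlo

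### 4.1 The Central Limit Theorem

Let $K_k$ be the Markov kernel of step 2(b), which appends $(x_k,u_k)$ to a particle. Algorithm 1 draws its particles from (2) with

$$
L_0=\psi_0,\qquad L_k=\nu_{k-1}w_{k-1}K_k .
$$

From now on, $\Gamma_k$, $\eta_k$ and $Q_k$ refer to these kernels. Lemma 6 in the appendix verifies that $0<\Gamma_k(1)<\infty$. For a $\bar\pi_k$-integrable function $f$ with values in $\mathbb R^d$, put

$$
\omega_k=\frac{w_k}{\eta_k(w_k)},\qquad g_k=\omega_k\,\big(f-\bar\pi_k(f)\big),\qquad g_{s-1}=Q_sg_s\quad(s=k,\dots,1).
$$

**Theorem 2.** *Assume (A1) and (A2), and suppose that $g_s\in L^2(\eta_s)$ for $s=0,\dots,k$. Then, as $N\to\infty$,*

$$
\sqrt N\left(\frac{\sum_jW_k^jf(X_{1:k}^j)}{\sum_jW_k^j}-\bar\pi_k(f)\right)\xrightarrow{D}\mathcal N\big(0,\Sigma_k^M(f)\big),\qquad \Sigma_k^M(f)=\sum_{s=0}^k\eta_s\big(g_sg_s^{\mathsf T}\big).
$$

*For the fully adapted sampler the weights equal $1$ almost surely, so the estimator is $N^{-1}\sum_jf(X_{1:k}^j)$.*

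**Proof.** See Appendix A.2. ∎

**Remark 3.** The moment condition says exactly that $\Sigma_k^M(f)$ is finite. Appendix A.4 checks that this matrix is the asymptotic variance of NLS, and that Theorem 2 contains both their fully adapted theorem and the general version in their appendix.

### 4.2 Backward Simulation and Nesting

To serve as an inner procedure, NSMC must return a sample along with $\widehat Z_n$. NLS use the backward simulator of Godsill et al. (2004), with weights

$$
\widetilde W_k^j(x_{k+1:n})=W_k^j\,\frac{\pi_n(X_{1:k}^j,x_{k+1:n})}{\pi_k(X_{1:k}^j)} .
$$

**Algorithm 2 (Backward simulator).** For $k=n,\dots,1$, choose $j$ with probability proportional to $\widetilde W_k^j(\widetilde X_{k+1:n})$, and set $\widetilde X_k=X_k^j$.

If $\widehat Z_n>0$, every step is possible, because the parent of the particle just chosen has positive backward weight. If $\widehat Z_n=0$, the output is arbitrary.

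**Theorem 4.** *Assume (A1) and (A2). For every $N\ge1$ and every nonnegative or $\pi_n$-integrable $f$,*

$$
\mathbb E\big[\widehat Z_n\,f(\widetilde X_{1:n})\big]=\pi_n(f).
$$

**Proof.** See Appendix A.3. ∎

**Remark 5.** Theorem 4 is (A1) for the proposal $\pi_n$, with the forward pass as internal state and $\tau=\widehat Z_n$. Samplers can therefore be nested to any depth. The proof of Theorem 2 does not use Theorem 4.

## 5 Comparison and Related Work

Central limit theorems for particle filters go back to Del Moral and Guionnet (1999). The proofs closest to ours are the inductions over time of Chopin (2004), Künsch (2005), Cappé et al. (2005, Chapter 9) and Douc and Moulines (2008). They split the error into a propagated part and a new sampling error. The latter is handled by a conditional central limit theorem for triangular arrays, whose hypotheses are checked with a separate law of large numbers. Del Moral (2004) and Chan and Lai (2013) use martingale central limit theorems instead.

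From this literature we take the induction over time, the conditioning of a characteristic function on the past, the kernels $Q_k$ and the form of the variance. Expansion (3) is the one used in the classical proof for independent variables. What is new, to our knowledge, is carrying $h_N$ in the induction hypothesis and passing to the limit in (4) without splitting the error. This removes the following steps.

| Step in the earlier inductive proofs | Replacement here |
|---|---|
| A separate law of large numbers | The case $g=0$ of the same statement |
| Convergence of conditional variances, and a Lindeberg or Lyapunov condition | The nonrandom limit $r_N\to r$ |
| A central limit theorem for arrays | $(1+z/N)^N\to e^z$ |
| The classical central limit theorem as base case | A one-point space |

The array methods have the advantage of covering other resampling schemes. Identity (4) needs multinomial resampling, which is the scheme NLS use.

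NLS reach Chopin's theorem by way of an extended target and the reformulation of Johansen and Doucet (2008). Naesseth et al. (2016) give a more explicit variance and study its limit in $M$. Rohrbach and Jack (2022) point out that Chopin's proof relies on an almost sure law of large numbers that can fail. They prove the theorem for positive random weights by the array method. Like Cappé et al. and Douc and Moulines, they need only second moments, so that weakening is not new. Their moment conditions apply to the constant function as well as to $f$, which Theorem 2 does not require.

NLS prove Theorem 4 using the extended distribution of Andrieu et al. (2010) and a collapsed Gibbs argument from Lindsten et al. (2014). Our proof instead adapts the unbiasedness argument of Del Moral et al. (2010, Theorem 5.2 of the preprint), given there for Markov models, to path-dependent targets and properly weighted proposals.

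## 6 Conclusions

The central limit theorem for NSMC follows from one exact identity, once test functions of the form $\sqrt N g+h_N$ are admitted. Proper weighting serves only to identify the limiting measure. Proposition 1 is not specific to nesting, and applies to any particle filter whose generations are drawn as in (2).

## A Appendix

Section A.1 derives the one consequence of proper weighting that we need. Sections A.2 and A.3 prove the two theorems. Section A.4 compares our statement with the original and is not used in the proofs.

### A.1 One Step of Nested SMC

For a function $\varphi\ge0$ of $x_{1:k}$, put

$$
R_k\varphi(x_{1:k-1})=\int\varphi(x_{1:k})\,\frac{\pi_k(x_{1:k})}{\pi_{k-1}(x_{1:k-1})}\,dx_k .
$$

**Lemma 6.** *Under (A1) and (A2),*

$$
\int L_k(w_k\varphi)\,\psi_{k-1}(du_{k-1}\mid x_{1:k-1})=w_{k-1}\,R_k\varphi . \tag{5}
$$

*Consequently, $\Gamma_k(w_k\varphi)=\pi_k(\varphi)$ and $0<\Gamma_k(1)<\infty$.*

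**Proof.** By (A2) we may cancel $\nu_{k-1}$, which gives

$$
L_k(w_k\varphi)=w_{k-1}\,\tau_k(u_{k-1})\int\frac{\varphi\,\pi_k}{\pi_{k-1}\,q_k}\,\gamma_k(dx_k\mid u_{k-1}).
$$

The factor $w_{k-1}$ does not involve $u_{k-1}$. Applying (A1) and cancelling $q_k$ yields (5).

Under $\Gamma_{k-1}$, the last coordinate $u_{k-1}$ is distributed according to $\psi_{k-1}$ given the others. Induction from $\Gamma_0(1)=1$ therefore gives

$$
\Gamma_k(w_k\varphi)=\Gamma_{k-1}(w_{k-1}R_k\varphi)=\pi_{k-1}(R_k\varphi)=\pi_k(\varphi).
$$

It follows that $\Gamma_k(1)=\Gamma_{k-1}(w_{k-1}\nu_{k-1})$ is the finite integral in (A2). It is positive because $\Gamma_k(w_k)=Z_k>0$. ∎

### A.2 Asymptotic Normality – Proof of Theorem 2

By Lemma 6, $\eta_k(\omega_kf)=\bar\pi_k(f)$, so $\eta_k(g_k)=0$. Whenever $\eta_k^N(\omega_k)>0$, the scaled error in Theorem 2 equals

$$
\eta_k^N(\sqrt N\,g_k)\,\big/\,\eta_k^N(\omega_k).
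$$

By Proposition 1, the denominator tends to $1$ in probability. The same proposition, applied to $a^{\mathsf T}g_k$ for each $a\in\mathbb R^d$, shows that the numerator converges to $\mathcal N(0,\Sigma_k^M(f))$. Slutsky's theorem gives the result.

In the fully adapted case, $w_k\in\{0,1\}$ and $\Gamma_k(1)=Z_k=\Gamma_k(w_k)$. Hence $w_k=1$ holds $\eta_k$-almost everywhere, and so almost surely at every particle. ∎

### A.3 Proper Weighting – Proof of Theorem 4

It suffices to take $f\ge0$. Let $\mathcal G_k$ be generated by everything drawn up to iteration $k$, except the states $U_k^j$. Put $\widehat\pi_k(\varphi)=C_k\,\eta_k^N(w_k\varphi)$. Since $C_k=C_{k-1}\,\eta_{k-1}^N(L_k1)$, formula (2) gives

$$
\mathbb E[\widehat\pi_k(\varphi)\mid\mathcal F_{k-1}]=C_{k-1}\,\eta_{k-1}^N\big(L_k(w_k\varphi)\big).
$$

Both sides are zero if the system dies. Averaging over the $U_{k-1}^j$ with (5), we obtain

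$$
\mathbb E[\widehat\pi_k(\varphi)\mid\mathcal G_{k-1}]=\widehat\pi_{k-1}(R_k\varphi). \tag{6}
$$

Here $\varphi\ge0$ may depend on the variables generating $\mathcal G_{k-1}$, since both conditional expectations hold them fixed.

Now average out the backward draws one at a time. Set $F_0=f$ and

$$
F_k(x_{k+1:n})=\frac{\sum_j\widetilde W_k^j(x_{k+1:n})\,F_{k-1}(X_k^j,x_{k+1:n})}{\sum_j\widetilde W_k^j(x_{k+1:n})} . \tag{7}
$$

The function $F_k$ is determined by $\mathcal G_k$. On $\{\widehat Z_n>0\}$, the number $F_n$ is the mean of $f(\widetilde X_{1:n})$ given the forward pass.

For a function $F\ge0$ of $x_{1:n}$, put $\Lambda_k(F)=\widehat\pi_k(R_{k+1}\cdots R_nF)$. The ratios of densities telescope, so $\Lambda_0=\pi_n$ and, for $k\ge1$,

$$
\Lambda_k(F)=\frac{C_k}{N}\int\sum_j\widetilde W_k^j(x_{k+1:n})\,F(X_{1:k}^j,x_{k+1:n})\,dx_{k+1:n}.
$$

Regard each $F_k$ as a function of $x_{1:n}$. Clearing the denominator in (7) and integrating gives $\Lambda_k(F_k)=\Lambda_k(F_{k-1})$. By (6), $\mathbb E\,\Lambda_k(F_{k-1})=\mathbb E\,\Lambda_{k-1}(F_{k-1})$. Hence $\mathbb E\,\Lambda_k(F_k)$ does not depend on $k$, and

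$$
\mathbb E\big[\widehat Z_nf(\widetilde X_{1:n})\big]=\mathbb E\,\Lambda_n(F_n)=\Lambda_0(F_0)=\pi_n(f).\qquad∎
$$

### A.4 Agreement with the Original Statement

The extended target $\Pi_k$ of NLS equals $w_k\Gamma_k$, since both start from $\psi_0$ and obey the same recursion. Their $\bar\Gamma_k$, $\bar Q_k^M$ and $\omega_k$ are therefore our $\eta_k$, $K_k$ and $\omega_k$. Their modified weight is $W_k'=\nu_kw_k/\eta_k(\nu_kw_k)$, and their $\bar\Pi'_{k-1}$ is $\mu:=W'_{k-1}\eta_{k-1}$. In particular,

$$
\mu K_k=\eta_k,\qquad Q_kg=W'_{k-1}K_kg .
$$

*The variance.* NLS define the asymptotic variance as $\widetilde V_k(g_k)$, where $\widetilde V_0=\operatorname{Var}_{\psi_0}$ and

$$
\widetilde V_k(g)=\widetilde V_{k-1}\big(W'_{k-1}\{K_kg-\mu(K_kg)\}\big)+\operatorname{Var}_\mu(K_kg)+\mu\big(\operatorname{Var}_{K_k}g\big).
$$

If $\eta_k(g)=0$, the first term is $\widetilde V_{k-1}(Q_kg)$. The other two sum to $\eta_k(gg^{\mathsf T})$ by the law of total variance. Thus $\widetilde V_k(g_k)$ is the matrix in Theorem 2. The limit law they state for the general sampler is defined only when this matrix is finite, which is our hypothesis.

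*The regularity conditions.* NLS write $\varphi\in\Phi_s$ when $W_s'\varphi\in L^{2+\delta}(\eta_s)$ for some $\delta>0$ and, if $s\ge1$, $K_s(W_s'\varphi)\in\Phi_{s-1}$. They assume that $1\in\Phi_s$ for all $s$, and that $g=\omega_kf$ satisfies

$$
g\in L^{2+\delta}(\eta_k)\ \text{ for some }\delta>0,\qquad K_kg\in\Phi_{k-1}. \tag{8}
$$

By the definition of $\Phi_{k-1}$, property (8) passes from $(g,k)$ to $(Q_kg,k-1)$, the second clause being void at level $0$. It therefore implies $Q_{s+1}\cdots Q_kg\in L^2(\eta_s)$ for every $s\le k$. For the fully adapted sampler, $g=\omega_k=1$ also satisfies (8), because $1\in\Phi_{k-1}$. By linearity, $g_s\in L^2(\eta_s)$ for every $s$. The hypotheses of their main theorem thus imply those of Theorem 2.

## References

C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 72(3), 2010.

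O. Cappé, E. Moulines and T. Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

H. P. Chan and T. L. Lai. A general theory of particle filters in hidden Markov models and some applications. *Annals of Statistics*, 41(6), 2013.

N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Annals of Statistics*, 32(6), 2004.

P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM: M2AN*, 44(5), 2010. arXiv:0908.2556.

P. Del Moral and A. Guionnet. Central limit theorem for nonlinear filtering and interacting particle systems. *Annals of Applied Probability*, 9(2), 1999.

R. Douc and E. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics*, 36(5), 2008.

S. J. Godsill, A. Doucet and M. West. Monte Carlo smoothing for nonlinear time series. *Journal of the American Statistical Association*, 99(465), 2004.

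A. M. Johansen and A. Doucet. A note on auxiliary particle filters. *Statistics & Probability Letters*, 78(12), 2008.

H. R. Künsch. Recursive Monte Carlo filters: algorithms and theoretical analysis. *Annals of Statistics*, 33(5), 2005.

F. Lindsten, M. I. Jordan and T. B. Schön. Particle Gibbs with ancestor sampling. *Journal of Machine Learning Research*, 15, 2014.

C. A. Naesseth, F. Lindsten and T. B. Schön. Nested sequential Monte Carlo methods. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015. arXiv:1502.02536.

C. A. Naesseth, F. Lindsten and T. B. Schön. High-dimensional filtering using nested sequential Monte Carlo. arXiv:1612.09162, 2016.

P. B. Rohrbach and R. L. Jack. Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108, 2022.
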